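# The Degrees of Freedom of a Spurious Class in Mixtures of Functional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for mixtures of functional linear models charge each class the dimension $d$ of its coefficient curves. We determine what an unnecessary class actually adds to twice the maximized log-likelihood when $d$ grows with the sample size at a suitable rate. The fitted model has a basis expansion, Gaussian errors with a known common covariance, and class curves within a bounded distance of the pooled fit. For a general class of designs, under homogeneity and under local alternatives, the gain equals the mean squared maximum of a Gaussian field, up to $o_P(d)$. In a homogeneous population whose subjects carry asymptotically equal information, this field is a spherical spin glass, and each spurious class gains $\kappa d$ for an explicit $\kappa>2$. AIC then selects the largest model offered. With $N$ uniform random visits, independent covariates and errors, and a histogram basis, the gain per class divided by $d$ has a limit that grows like $\log N$. In both cases we obtain the exact penalty threshold for excluding spurious classes.

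**Keywords:** Mixtures of functional linear regressions; Number of components; Effective degrees of freedom; Likelihood ratio test; Minimal penalty; Spin glass.

## 1. Introduction

The concurrent functional linear model (FLM) relates a response curve to covariate curves at each time (Ramsay and Silverman, 2005). For heterogeneous populations, James and Sugar (2003) and Huang et al. (2014) study mixtures of Gaussian processes. Wang et al. (2016) add covariates, so that a subject in latent class $c$ obeys

$$y(t)=\mathbf X(t)^T\boldsymbol\beta_c(t)+\varepsilon(t),\qquad c=1,\dots,C. \tag{1.1}$$

The first question in any application is whether there is more than one class. Wang et al. (2016) point out that the complexity of (1.1) has no evident definition. They borrow the effective degrees of freedom of a single smooth curve from Fan et al. (2001), add these over classes, and apply BIC. The same count remains in use (Skhosana and Yao, 2026). It is motivated by regular models, where $d$ unnecessary parameters raise twice the log-likelihood by $d+o_P(d)$ (Portnoy, 1988; Fan et al., 2001).

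An overfitted mixture is not regular (Hartigan, 1985). In fixed dimension and over a compact parameter set, the likelihood ratio converges to the squared supremum of a Gaussian process (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003). Hao and Kasahara (2025) treat parametric panel regressions. In growing dimension, Maugis and Michel (2011) give sufficient penalties with unspecified constants, and Doss et al. (2023) bound the local entropy of Gaussian location mixtures. These results do not determine the gain from an extra class, which is what a penalty must exceed (Birgé and Massart, 2007).

In this article we determine that gain to first order. We work with the global maximum likelihood fit over a $d$-dimensional basis, a known common covariance, and class curves within a bounded distance of the pooled fit.

- Theorem 1 reduces the likelihood ratio to a Gaussian maximum under conditions (C1)–(C3) below. These permit random covariates, irregular visits, correlated errors and local alternatives.
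- Theorem 2 gives a closed form when subjects carry asymptotically equal information and $\log n\ll d\ll n$. For example, a spurious class allowed to lie three standard deviations from the pooled fit gains about $4.42d$.
- Theorem 3 treats $N$ uniform random visits with independent covariates and errors, a histogram basis, and $\log n\ll d\ll\sqrt n$. The gain divided by $d$ converges, and the limit per class is asymptotic to $\log N$.

Spin glass ground states are known to describe maximum likelihood in tensor PCA (Jagannath et al., 2020), where the likelihood is a Gaussian field from the outset. Montanari and Zhou (2022) study the related search for non-Gaussian projections of pure noise when $n/d$ is bounded. Here the Gaussian field has to be derived. The usual uniform quadratic expansion is unavailable, because in a dense design one subject's score reaches $\exp(c\sqrt d)$ somewhere in the parameter set.

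Section 2 gives the model and the general theorem. Section 3 derives the constants and their consequences. Section 4 gives numerical values and examples, and Section 5 discusses the scope. Proofs are in the Appendix.

## 2. Mixtures of Functional Linear Models

### 2.1. Model Specification

There are $n$ independent, identically distributed subjects, whose law may depend on $n$. The design $\mathcal D_i$ of subject $i$ consists of the times $t_{ij}\in[0,1]$ and the covariates $\mathbf X_i(t_{ij})\in\mathbb R^p$, $j\le N_i$. Expand each coordinate of $\boldsymbol\beta_c$ in $J$ basis functions, and collect the coefficients in $\theta_c\in\mathbb R^d$, where $d=pJ$. The fitted model is

$$\mathbf y_i\mid\mathcal D_i\sim\sum_{c=1}^C\pi_cN(D_i\theta_c,\Sigma_i),\qquad \Sigma_i=\{\Gamma(t_{ij},t_{ik})\}_{j,k}+\sigma^2I .$$

Here $D_i$ is the design matrix, and $\Sigma_i$ is known and positive definite. The information carried by subject $i$ is $A_i=D_i^T\Sigma_i^{-1}D_i$. We drop the index for a generic subject.

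Let $\hat\theta$ be the one-class generalized least squares estimate, and let $B$ be the unit ball of a norm $\|\cdot\|_*$ on $\mathbb R^d$. For fixed $C$, with $\phi$ the normal density, define

$$T_n(C)=2\max_{\pi,\ \theta_c\in\hat\theta+B}\ \sum_{i=1}^n\log\frac{\sum_{c=1}^C\pi_c\,\phi(\mathbf y_i\mid D_i\theta_c,\Sigma_i)}{\phi(\mathbf y_i\mid D_i\hat\theta,\Sigma_i)}. \tag{2.1}$$

The proportions range over the whole simplex. Without a restriction such as $B$, the statistic diverges even when $d=1$ (Hartigan, 1985). Write

$$|b|_A=(b^TAb)^{1/2},\qquad \|b\|_4=(E|b|_A^4)^{1/4},\qquad \lambda=\sup_{b\ne0}\|b\|_*/\|b\|_4 .$$

In the following conditions, $R$ and $K_0$ do not depend on $n$.

**(C1)** $EA$ is invertible, and almost surely $|b|_A\le R\|b\|_*$ for all $b$.

**(C2)** $d/\log n\to\infty$ and $\lambda^4d/n\to0$.

**(C3)** For some $\theta_0$, the true law $P$ of a subject has density $1+g_0$ with respect to the law $P_0$ that has the same design and $\mathbf y\mid\mathcal D\sim N(D\theta_0,\Sigma)$. Moreover, $E_0(g_0^2\mid\mathcal D)\le K_0$ and $\|g_0\|^2\le K_0d/n$.

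Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_0)$. We call the population *homogeneous* if (C3) holds with $n\|g_0\|^2=o(d)$. This covers the exact one-class model and allows a small approximation bias.

### 2.2. Effective Degrees of Freedom

Put $S=D^T\Sigma^{-1}(\mathbf y-D\theta_0)$ and $\psi(x)=e^x-1-x$. The score for a new class at $\theta_0+b$, after removal of its linear part, is

$$v_b=\exp(b^TS-\tfrac12|b|_A^2)-1-b^TS .$$

Since $S\mid\mathcal D\sim N(0,A)$ under $P_0$,

$$\langle v_b,m^TS\rangle=0,\qquad \langle v_b,v_{b'}\rangle=E\psi(b^TAb')\ge0. \tag{2.2}$$

Let $H$ be the centered Gaussian field on $L^2(P_0)$ with covariance $\langle\cdot,\cdot\rangle$. Define the cone

$$\mathcal K_C=\Big\{\sum_{c=2}^Cw_cv_{b_c}:\ w_c\ge0,\ b_c\in B\Big\}.$$

**Definition 1.** *The effective degrees of freedom of $C-1$ spurious classes are*

$$\mathrm{df}_n(C)=E\Big[\Big\{\sup_{s\in\mathcal K_C,\ \|s\|\le1}H(s)\Big\}^2\Big].$$

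This number depends only on $C$, $B$ and the law of $A$. By (2.2) and the Cauchy–Schwarz inequality, $\sum_cw_c\|v_{b_c}\|\le\sqrt{C-1}\,\|\sum_cw_cv_{b_c}\|$. Therefore

$$\mathrm{df}_n(C)\le(C-1)\,\mathrm{df}_n(2). \tag{2.3}$$

**Theorem 1.** *Under (C1)–(C3), for each fixed $C\ge2$,*

$$T_n(C)=E\Big[\Big\{\sup_{s\in\mathcal K_C,\ \|s\|\le1}\big(H(s)+\sqrt n\langle s,g_0\rangle\big)\Big\}^2\Big]+o_P(d),$$

*and the expectation is $O(d)$. In a homogeneous population, $T_n(C)=\mathrm{df}_n(C)+o_P(d)$.*

## 3. Model Selection and Inference

### 3.1. Model Selection

We call a design *balanced* if $EA$ is invertible, $A\preceq K_0\,EA$ almost surely, and

$$\sup\{\operatorname{Var}(|b|_A^2):\ E|b|_A^2=1\}\to0 .$$

Section 4 verifies this for two dense designs. For $\rho>0$, define

$$\nu(\rho)=\frac{\rho(e^\rho-1)}{e^\rho-1-\rho},\qquad \kappa(\rho)=\min_{z>0}\Big(1+\frac{\nu(\rho)}z\Big)\log(1+z). \tag{3.1}$$

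**Theorem 2.** *Suppose that the design is balanced, the population is homogeneous, $d/\log n\to\infty$ and $d/n\to0$. Let $B=\{b:E|b|_A^2\le\rho\}$ with $\rho$ fixed. Then, for each fixed $C$,*

$$T_n(C)/d\ \to\ (C-1)\,\kappa(\rho)\quad\text{in probability}.$$

*The function $\kappa$ is increasing and exceeds $2$. It tends to $2$ as $\rho\to0$, and $\kappa(\rho)\sim\log\rho$ as $\rho\to\infty$.*

In sparse longitudinal data, each subject is informative about only a few coordinates, and the design is far from balanced.

**Theorem 3.** *Let each subject have $N$ independent uniform visit times, with $N$ fixed, and let $\Sigma_i=I$. Let the covariates at these visits be independent of the times and of each other, with a fixed bounded law satisfying $E\mathbf X\mathbf X^T=I_p$. Use the indicators of $J$ equal bins as the basis, with $J/\log n\to\infty$ and $J^2/n\to0$. Let $B=\{b:\sup_t|b(t)|\le a\}$ with $a>0$ fixed. Fix $C\ge2$ and suppose that the population is homogeneous.*

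*(a) $T_n(C)/d$ converges in probability to a constant $\kappa_{N,C}\in(0,\infty)$, which depends only on $N$, $C$, $a$ and the covariate law.*

*(b) $\kappa_{N,C}/\log N\to C-1$ as $N\to\infty$.*

*(c) If $p=N=1$, then $\kappa_{1,C}\to1/2$ as $a\to0$, for every $C\ge2$.*

Thus, with few visits the parameter count can overstate the gain, and the gain need not be additive over classes. With many visits the count understates the gain by an unbounded factor.

Let $\hat C_\tau$ maximize $T_n(C)-\tau(C-1)(d+1)$ over $1\le C\le C_{\max}$, where $C_{\max}\ge2$ is fixed. AIC has $\tau=2$ and BIC has $\tau=\log n$. Theorems 2 and 3, together with (2.3), give the following thresholds at once.

**Corollary 1.** *For fixed $\tau$, each statement holds with probability tending to one.*

*(a) In the setting of Theorem 2, $\hat C_\tau=1$ if $\tau>\kappa(\rho)$, and $\hat C_\tau=C_{\max}$ if $\tau<\kappa(\rho)$. In particular, AIC selects $C_{\max}$ for every $\rho>0$.*

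*(b) In the setting of Theorem 3, $\hat C_\tau=1$ if $\tau>\kappa_{N,2}$, and $\hat C_\tau\ge2$ if $\tau<\kappa_{N,2}$.*

### 3.2. Model Inference

In the setting of Theorem 2, a test that refers $T_n(2)$ to the $\chi^2_{d+1}$ law has size tending to one. BIC errs in the other direction, since it misses mixtures that a constant penalty detects.

**Corollary 2.** *Assume (C1) and (C2). Let the true law be a two-class mixture with mean coefficient $\theta_0$ and class coefficients in $\theta_0+B$. Suppose that $n\|g_0\|^2/d\to\mu\in(0,\infty)$. For fixed $\tau<\mu$, with probability tending to one, $\hat C_\tau\ge2$ while BIC selects one class.*

Under the exact null hypothesis, the error scale may be estimated.

**Proposition 1.** *Suppose that $\mathbf y_i\mid\mathcal D_i\sim N(D_i\theta_0,\varsigma^2\Sigma_i)$ with $\varsigma$ unknown, and that (C1) and (C2) hold. Let $\hat\varsigma^2$ be the residual mean square of the one-class fit. If (2.1) is computed with $\hat\varsigma^2\Sigma_i$ and $\hat\varsigma B$, then $T_n(C)=\mathrm{df}_n(C)+o_P(d)$.*

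## 4. Numerical Values and Examples

Table 1 evaluates (3.1). Counting parameters would give $1$ in every column.

Table 1: Degrees of freedom per coefficient of a spurious class in a balanced design

| Permitted Mahalanobis distance $\sqrt\rho$ | $\to0$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\kappa(\rho)$ | 2 | 2.34 | 3.34 | 4.42 | 5.19 | 5.76 |

**Common designs.** If all subjects share their times and covariates and $D$ has full column rank, then $A$ is constant and the design is balanced. This includes mixtures of Gaussian processes on a common grid, with any common $\Gamma$.

**Random covariates on a dense grid.** The following design is a bounded-covariate analogue of the simulations of Wang et al. (2016). Take $t_j=j/N$, a histogram basis with $N/J\to\infty$, $\sigma^2=1$ and any bounded $\Gamma$. Let $\mathbf X(t_j)=(1,Z_j^T)^T$, where the $Z_j$ are independent, uniformly bounded and centered, with identity covariance.

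Write $(Db)_j=f_j+Z_j^Th_j$, and suppose that

$$E|b|_A^2=f^T\Sigma^{-1}f+\sum_j(\Sigma^{-1})_{jj}|h_j|^2=1 .$$

Since $(\Sigma^{-1})_{jj}\ge1/\Sigma_{jj}$, we have $\sum_j|h_j|^2=O(1)$. As $h_j$ is constant on bins, $\max_j|h_j|^2=O(J/N)$. Since $\Sigma^{-1}\preceq I$, the quantity $|b|_A$ is bounded. The parts of $|b|_A^2$ that are linear and quadratic in $Z$ have variances at most a constant times

$$|\Sigma^{-1}f|^2\max_j|h_j|^2\qquad\text{and}\qquad\sum_{j,k}(\Sigma^{-1})_{jk}^2|h_j|^2|h_k|^2 .$$

Both are $O(J/N)$, so the design is balanced.

**Sparse designs with dependence.** Let $N_i$, the covariates and $\Gamma$ be bounded, with $\sigma^2>0$ fixed, and take the basis and $B$ of Theorem 3. Suppose that $t_{i1}$ has a density bounded below and that $E\{\mathbf X_i(t_{i1})\mathbf X_i(t_{i1})^T\mid t_{i1}\}$ is uniformly positive definite. Then (C1) holds. Also $|b|_{A_i}^2\ge c\{\mathbf X_i(t_{i1})^Tb(t_{i1})\}^2$, so $\lambda^4=O(J)$, and (C2) holds when $\log n\ll J\ll\sqrt n$. A one-class population with a Lipschitz coefficient curve has $\|g_0\|^2=O(J^{-2})$, and is homogeneous in our sense when $J\gg n^{1/3}$.

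## 5. Concluding Remarks

In the models studied here, the cost of a spurious class depends on how far the class may move and on how the subjects are observed, as well as on the dimension of the smoother.

The results are of first order and give no limit law for the fluctuations of $T_n$. They concern the global maximum over a basis, which a kernel EM iteration does not compute. They do not cover class-specific or nonparametrically estimated covariances, or the overfitting of a population that already has several separated classes.

## Appendix

By translation we take $\theta_0=0$. Except in the proof of Theorem 3, we choose coordinates so that $EA=I$. The letter $K$ denotes constants depending only on $C$, $R$ and $K_0$, unless stated otherwise. Put

$$\epsilon=\sqrt{d/n},\qquad \eta=\lambda^2\epsilon\to0 .$$

Since $\lambda\ge1/R$, we have $\epsilon\le K\eta$. By (C1) and the definition of $\lambda$,

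$$\|b\|_4^2\le R\|b\|_*|b|,\qquad \|b\|_*\le R\lambda^2|b|. \tag{A.1}$$

Write $\|\cdot\|_{k|\mathcal D}$ for the conditional $L^k$ norm under $P_0$. By (C3) and Cauchy–Schwarz, the conditional $L^k$ norm under $P$ is at most $K\|\cdot\|_{2k|\mathcal D}$. All conditional moment bounds below therefore hold under both laws.

We use the standard inequalities of Bernstein, Dudley, Efron–Stein and Slepian, and Gaussian concentration (Boucheron et al., 2013). In particular, the supremum in Definition 1 has variance at most one, so its squared mean is within one of $\mathrm{df}_n(C)$. We also use the following bound of Chatterjee (2005b). If the covariances of two centered Gaussian vectors of length $k$ differ entrywise by at most $\delta$, then

$$\text{their expected maxima differ by at most }2\sqrt{\delta\log k}. \tag{A.2}$$

Let $v_b^{(2)}=\frac12\{(b^TS)^2-|b|_A^2\}$, and define

$$\mathcal C=\Big\{m^TS+\sum_{c=1}^Cw_cv_{b_c}:\ m\in\mathbb R^d,\ w_c\ge0,\ b_c\in2B\Big\},\qquad \mathcal T=\{m^TS+s:\ m\in\mathbb R^d,\ s\in\mathcal K_C\}.$$

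A mixing law $G=\sum_c\pi_c\delta_{b_c}$ with mean $m$ has likelihood ratio $1+g_G$ with respect to $P_0$, where $g_G=m^TS+\sum_c\pi_cv_{b_c}$.

**Lemma 1.** *Assume (C1) and $\log\lambda\le d$. For $g\in\mathcal C$, $b,b'\in2B$ and $0<\delta\le1$,*

$$\|g\|^2\ge|m|^2+\tfrac12\sum_cw_c^2\|b_c\|_4^4, \tag{A.3}$$

$$\|v_b-v_{b'}\|\le K(\|b\|_4+\|b'\|_4)\|b-b'\|_4,\qquad \|v_b-v_b^{(2)}\|\le K\|b\|_*\|b\|_4^2. \tag{A.4}$$

*The unit ball of $\mathcal C$ has a $\delta$-net of size at most $(K/\delta)^{Kd}$, and over this ball*

$$E\sup_{\|g-g'\|\le\delta}\{H(g)-H(g')\}\le K\delta\sqrt{d\log(K/\delta)}. \tag{A.5}$$

**Proof.** Inequality (A.3) follows from (2.2) and from $\psi(x)\ge x^2/2$ for $x\ge0$.

Put $y_b=b^TS-\frac12|b|_A^2$, so that $v_b=\psi(y_b)-\frac12|b|_A^2$. The derivative of $v_b$ in direction $\Delta$ is

$$\dot v=(e^{y_b}-1)(\Delta^TS-b^TA\Delta)-b^TA\Delta . \tag{A.6}$$

Since $|b|_A\le2R$, Gaussian moments give $\|\dot v\|_{k|\mathcal D}\le K_k|b|_A|\Delta|_A$. Integrating along segments gives the first bound in (A.4), and also

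$$\|v_b\|_{k|\mathcal D}\le K_k|b|_A^2. \tag{A.7}$$

The Hermite expansion gives $\|v_b-v_b^{(2)}\|^2=E\{\psi(|b|_A^2)-\frac12|b|_A^4\}\le KE|b|_A^6$, which yields the second bound in (A.4).

Let $V(b)=v_b/\|b\|_4^2$. If $\|b\|_*<\delta$, rescaling $b$ to $\|b\|_*=\delta$ changes $V(b)$ by at most $K\delta$, by (A.4). We may thus assume $\delta/\lambda\le\|b\|_4\le2R$. This range consists of at most $K\{d+\log(1/\delta)\}$ dyadic shells. On each shell, (A.4) and the volume bound give a $\delta$-net for $V$ of size $(K/\delta)^d$.

By (A.3), on the unit ball of $\mathcal C$ we have $|m|\le1$, and the coefficients of the $V(b_c)$ are at most $\sqrt2$. This gives the stated net, and Dudley's inequality gives (A.5). ∎

**Lemma 2.** *Fix $M$. The following statements hold uniformly.*

*(a) If $G$ has at most $C$ atoms, all in $(1+\sqrt\eta)B$, and $\|g_G\|\le M\epsilon$, then $g_G$ is within $o(\epsilon)$ of $\mathcal T$.*

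*(b) If $g\in\mathcal T$ and $\|g\|\le M\epsilon$, then $\|g-g_G\|=o(\epsilon)$ for some $G$ with at most $C$ atoms, all in $(1-\sqrt\eta)B$.*

**Proof.** In both parts, write $w_c$ for the weights. By (A.3), $|m|\le M\epsilon$ and $w_c\|b_c\|_4^2\le2M\epsilon$. Call $c$ *heavy* if $w_c>\sqrt\eta$, and *light* otherwise.

A heavy atom has $\|b_c\|_*^2\le2M\sqrt\eta$, so $\|w_cv_{b_c}-w_cv_{b_c}^{(2)}\|=o(\epsilon)$ by (A.4). A light atom has $\|w_cb_c\|_4^2\le2M\sqrt\eta\,\epsilon$. Together with (A.1), this shows that $m'=m-\sum_{\rm light}w_cb_c$ satisfies

$$\|m'\|_*=o(1),\qquad \|m'\|_4^2=o(\epsilon). \tag{A.8}$$

(a) Suppose there are $k$ heavy atoms. Their total mass $\bar w$ tends to one, and their mean is $m'/\bar w$. Their covariance matrix has rank at most $k-1$, so for some vectors $x_j$,

$$\sum_{\rm heavy}w_cb_cb_c^T=m'm'^T/\bar w+\sum_{j=1}^{k-1}x_jx_j^T .$$

Now $v_b^{(2)}$ is linear in $bb^T$. By (A.8), the heavy atoms therefore contribute $\sum_jv^{(2)}_{x_j}$, up to $o(\epsilon)$. Each $v_x^{(2)}$ is the limit of $h^{-2}v_{hx}$ as $h\to0$. Shrinking the light atoms into $B$ costs $o(\epsilon)$ by (A.4). In all, at most $C-1$ terms are used.

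(b) Replace each heavy pair $(w_c,b_c)$ by $(\sqrt\eta,\ (w_c/\sqrt\eta)^{1/2}b_c)$. This preserves $w_cv^{(2)}_{b_c}$, and the new atom still has $\|\cdot\|_*^2\le2M\sqrt\eta$. The cost is therefore $o(\epsilon)$, and all atoms are now light. Shrink them by the factor $1-\sqrt\eta$, again at cost $o(\epsilon)$.

Add an atom of mass $\pi_1=1-\sum_{c\ge2}w_c$ at $b_1=m'/\pi_1$, with $m'$ computed from the new atoms. The resulting law has mean $m$. By (A.8), $\|b_1\|_*=o(1)$ and $\|v_{b_1}\|=o(\epsilon)$. ∎

Next we define a local class of functions. Fix $M\ge1$, put $r=3M\epsilon$, and take $n$ so large that $\lambda^2r\le1$. For $\pi\in[0,1]^C$ and $u=(m,b_1,\dots,b_C)$, with $m$ now a free parameter, set

$$g_u=m^TS+\sum_c\pi_cv_{b_c},\qquad \|u\|_\pi=\max_c\max\Big\{\frac{|m|}r,\ \frac{\|b_c\|_*}2,\ \Big(\frac{\pi_c}r\Big)^{1/2}\|b_c\|_4\Big\}.$$

Let $\mathcal U_\pi$ be the unit ball of this norm. By (A.3), $u\in\mathcal U_\pi$ whenever all $b_c\in2B$ and $\|g_u\|\le2M\epsilon$.

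Let $\Lambda(x)=\log(1+x)$ for $x\ge-1/2$, continued to the left by its tangent line. Then $\Lambda$ is concave and $2$-Lipschitz, and it dominates $\log(1+x)$. Write $g(i)$ for the value of $g$ at subject $i$, and put

$$Y_u=\sum_i\{\Lambda(g_u(i))-E\Lambda(g_u)\}.$$

**Lemma 3.** *For $u,u'\in\mathcal U_\pi$, we have $\|g_u-g_{u'}\|\le Kr\|u-u'\|_\pi$. There are maps $p_l:\mathcal U_\pi\to\mathcal U_\pi$, $l\ge0$, taking at most $e^{K(l+1)d}$ values, with $p_0=0$ and $\|u-p_lu\|_\pi\le2^{-l}$. With probability at least $1-Ke^{-d}$, they satisfy*

$$|Y_u-Y_{p_lu}|\le KM(l+1)2^{-l}d\quad\text{for all }u\in\mathcal U_\pi\text{ and }l\ge0 .$$

*The constant $K$ does not depend on $M$ or $\pi$.*

**Proof.** Write $u'-u=(\Delta_0,\dots,\Delta_C)$ and $h=\|u'-u\|_\pi$. At a point of the segment from $u$ to $u'$, let $g$ be the function and $\dot g$ its derivative. By (A.6),

$$\|\dot g\|_{k|\mathcal D}\le K_k\chi,\qquad \chi=|\Delta_0|_A+\sum_c\pi_c|b_c|_A|\Delta_c|_A,\qquad E\chi^2\le Kr^2h^2 .$$

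This proves the first claim.

The tails of $\dot g$ are lognormal, but those of $\Lambda'(g)\dot g$ are exponential. To see this, put $\Psi=\sum_c\pi_c\psi(y_{b_c})\ge0$. Since $g\ge\Psi-|m^TS|-K$,

$$\Lambda'(g)=\frac1{\max(1+g,1/2)}\le\frac{K(1+|m^TS|)}{1+\Psi}.$$

Also $|e^y-1|\le2+2\psi(y)$, so $\pi_c|e^{y_{b_c}}-1|\le2(1+\Psi)$. Hence, by (A.6),

$$|\Lambda'(g)\dot g|\le U:=K(1+|m^TS|)\Big(h+\sum_{c=0}^C|\Delta_c^TS|\Big).$$

By (C1), (A.1) and $\lambda^2r\le1$, we have $|m|_A\le K$ and $|\Delta_c|_A\le Kh$ for $0\le c\le C$. Thus $\|U\|_{k|\mathcal D}\le Kkh$.

Now use $|\Lambda'(g)\dot g|^k\le4\dot g^2U^{k-2}$, apply Cauchy–Schwarz given $\mathcal D$, and integrate along the segment. This gives

$$E|\Lambda(g_u)-\Lambda(g_{u'})|^k\le k!\,r^2(Kh)^k,\qquad k\ge2 .$$

By Bernstein's inequality, $|Y_u-Y_{u'}|\le Kh(r\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$.

The volume bound in dimension $(C+1)d$ supplies the maps $p_l$. For each $j\ge1$, apply the last inequality to all pairs $(p_ju,p_{j-1}u)$, with $x$ a large multiple of $jd$. Outside an event of probability $Ke^{-d}$, all these increments are at most $KMj2^{-j}d$. Sum over $j>l$. ∎

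For $\mathcal A\subset\mathcal C$, define

$$\Phi(\mathcal A)=E\sup_{g\in\mathcal A}\big\{\sqrt nH(g)+n\langle g,g_0\rangle-\tfrac n2\|g\|^2\big\}.$$

Suppose that the members of $\mathcal A$ have norm $O(\epsilon)$ and lie within $\delta\epsilon$ of $\mathcal A'\subset\mathcal C$. Then (A.5) and (C3) give

$$\Phi(\mathcal A)\le\Phi(\mathcal A')+\omega(\delta)d, \tag{A.9}$$

where $\omega$ does not depend on $n$, and $\omega(\delta)\to0$ as $\delta\to0$.

The next lemma applies Lindeberg replacement to a smoothed maximum, as in Chatterjee (2005a) and Carmona and Hu (2006).

**Lemma 4.** *For $g=g_u$ with $u\in\mathcal U_\pi$, let $W_g=\Lambda(g)$. If $g=g_G$ for a mixing law $G$, the choice $W_g=\log(1+g)$ is also allowed. Uniformly in $g$ and $\pi$,*

$$EW_g=\langle g,g_0\rangle-\tfrac12\|g\|^2+O(\eta\epsilon^2). \tag{A.10}$$

*For any deterministic set $\mathcal N$ of $e^{O(d)}$ such functions,*

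$$\max_{g\in\mathcal N}\sum_iW_g(i)=\Phi(\mathcal N)+o_P(d).$$

**Proof.** Constants here may depend on $M$. Put $\alpha=|m|_A+\sum_c\pi_c|b_c|_A^2$. Then $\alpha\le K\eta$ and $E\alpha^2\le K\epsilon^2$. By (A.7), $\|g\|_{k|\mathcal D}\le K_k\alpha$.

For either choice of $W_g$,

$$-2(|m^TS|+\alpha)\le W_g\le\log(1+|g|).$$

For the logarithm, the lower bound is Jensen's inequality. The remainder $W_g-g+g^2/2$ is bounded in absolute value by $K|g|^3$ for the first choice, and by $|W_g|^3e^{2|W_g|}$ for the second. Therefore

$$\|W_g\|_{k|\mathcal D}\le K_k\alpha,\qquad \|e^{|W_g|}\|_{k|\mathcal D}\le K_k,\qquad \|W_g-g+\tfrac12g^2\|_{k|\mathcal D}\le K_k\alpha^3 .$$

In particular, $\|W_g-g\|$ and $\|W_gW_{g'}\|$ are $O(\eta\epsilon)$. We have $E_0g=0$, and $EF=E_0F+\langle F,g_0\rangle$ for $F\in L^2(P_0)$. These facts give (A.10) and

$$EW_gW_{g'}=\langle g,g'\rangle+O(\eta\epsilon^2).$$

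The Gaussian variables $\tilde W_g=H(g)+\langle g,g_0\rangle-\frac12\|g\|^2$ satisfy the same two moment formulas.

Fix $\gamma\ge1$, and let

$$F=\gamma^{-1}\log\sum_{g\in\mathcal N}\exp\Big\{\gamma\sum_iW_g(i)\Big\}.$$

This is within $O(d/\gamma)$ of the maximum. Replace the vectors $W(i)$ one at a time by independent copies of $\tilde W$. At each step, including the $i$th vector changes $F$ by $\gamma^{-1}\log[e^{\gamma W}]$. Here $[\,\cdot\,]$ is an average over $\mathcal N$ whose weights are independent of that vector. By Taylor's formula and Jensen's inequality,

$$\Big|\gamma^{-1}\log[e^{\gamma W}]-[W]-\frac\gamma2\big([W^2]-[W]^2\big)\Big|\le K_\gamma\big[|W|^3e^{\gamma|W|}\big]\big[e^{\gamma|W|}\big].$$

By Hölder's inequality given $\mathcal D$, the right side has mean $O(\eta\epsilon^2)$. For $\tilde W$ its mean is $O(\epsilon^3)$. The $n$ replacements therefore change $EF$ by $O(n\eta\epsilon^2)=o(d)$.

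Finally, $|\gamma^{-1}\log[e^{\gamma W}]|\le[|W|e^{\gamma|W|}][e^{\gamma|W|}]$, whose second moment is $O(\epsilon^2)$. The Efron–Stein inequality gives $\operatorname{Var}F=O(d)$. Let $n\to\infty$ and then $\gamma\to\infty$. ∎

**Proof of Theorem 1.**

*Step 1: the pooled fit.* By (C1) and (A.1), $\|A\|_{\rm op}\le K\lambda^4$. Hence

$$E\Big\|n^{-1}\sum_iA_i-I\Big\|_F^2\le n^{-1}E\operatorname{tr}A^2\le K\lambda^4d/n\to0 .$$

Bessel's inequality gives $|ES|\le\|g_0\|$, and (C3) gives $E|S|^2\le Kd$. Thus $|\hat\theta|=O_P(\epsilon)$, and $\|\hat\theta\|_*=O_P(\eta)$ by (A.1). With probability tending to one,

$$(1-\sqrt\eta)B\subset\hat\theta+B\subset(1+\sqrt\eta)B .$$

Put $\ell(G)=\sum_i\log\{1+g_G(i)\}$. Let $\ell_C$ be its maximum over laws with at most $C$ atoms in $\hat\theta+B$, so that $T_n(C)=2(\ell_C-\ell_1)$. We show, for each $C\ge1$, that

$$\ell_C=\Phi(\mathcal T)+o_P(d). \tag{A.11}$$

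*Step 2: localization.* Consider laws with atoms in $(1+\sqrt\eta)B$. Replacing $\pi_c$ by $\lceil n\pi_c\rceil/\sum_k\lceil n\pi_k\rceil$ lowers $\ell$ by at most $n\log(1+C/n)\le C$. For the upper bound we may therefore use only such rounded weights.

These weight vectors, with their multiples by $2^{-j}$ for $0\le j\le\log_2n$, number $e^{o(d)}$ by (C2). With probability tending to one, Lemma 3 holds for all of them.

Suppose that $\|g_G\|>M\epsilon$. Since $\|g_G\|\le K$, some such $j$ gives $M\epsilon<\|2^{-j}g_G\|\le2M\epsilon$. By concavity, (A.10), and Lemma 3 with $l=0$,

$$2^{-j}\ell(G)\le\sum_i\Lambda(2^{-j}g_G(i))\le\{-M^2/2+KM+o(1)\}d .$$

This is negative for a large fixed $M$. Since $\ell(\delta_0)=0$, these laws can be discarded.

*Step 3: upper bound.* Each remaining $g_G$ equals $g_u$ for some $u\in\mathcal U_\pi$. Fix $l$, and let $\mathcal N_l$ be the set of the corresponding functions $g_{p_lu}$. By Lemma 3 and (A.10),

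$$\ell_C\le\max_{g\in\mathcal N_l}\sum_i\Lambda(g(i))+KM^2(l+1)2^{-l}d+o(d).$$

By Lemma 4, the maximum is $\Phi(\mathcal N_l)+o_P(d)$. By Lemmas 2(a) and 3, the members of $\mathcal N_l$ lie within $\{KM2^{-l}+o(1)\}\epsilon$ of $\mathcal T$. Apply (A.9), and let $n\to\infty$ and then $l\to\infty$. This gives the upper bound in (A.11).

*Step 4: lower bound.* Put

$$Z_C=\sup_{g\in\mathcal T,\ \|g\|\le1}\{H(g)+\sqrt n\langle g,g_0\rangle\}.$$

Since $\mathcal T$ is a cone, the supremum defining $\Phi(\mathcal T)$ equals $Z_C^2/2$, and it is approached with $\|g\|\le Z_C/\sqrt n$. By (A.5) and (C3), $EZ_C\le K\sqrt d$. For large $M$, Gaussian concentration shows that restricting to $\|g\|\le M\epsilon$ changes $\Phi(\mathcal T)$ by $o(1)$.

Take a $\delta\epsilon$-net of this restricted set, of size $e^{O(d)}$. Replace each of its points by the function $g_G$ of Lemma 2(b). By Step 1, all these laws are feasible with probability tending to one. Lemma 4, with $W_g=\log(1+g)$, and (A.9) give

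$$\ell_C\ge\Phi(\mathcal T)-\omega(2\delta)d-o_P(d).$$

Letting $\delta\to0$ proves (A.11).

It follows that $T_n(C)=E(Z_C^2-Z_1^2)+o_P(d)$. By the orthogonality in (2.2), $Z_C^2-Z_1^2$ is the squared supremum in the theorem. In a homogeneous population, the term $\sqrt n\langle s,g_0\rangle$ changes that supremum by $o(\sqrt d)$. ∎

The next statement is quoted. It combines Chen and Sen (2017, Theorems 1 and 2) with Huang and Sellke (2023, Proposition 2.8), in the case that the latter call strictly 1RSB.

**Lemma 5.** *Let $\xi(q)=\sum_{k\ge2}\gamma_k^2q^k$ with $\xi(2)<\infty$. Let $F$ be the centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi(u^Tu')$. For $y,z>0$, put*

$$L(q)=y\{1+z(1-q)\},\qquad \Upsilon(q)=\int_0^q(\xi''-L^{-2}),\qquad \mathcal Q=\frac12\int_0^1(\xi''L+L^{-1}).$$

*Suppose that $\Upsilon(1)=0$, $\int_0^1\Upsilon=0$, and $\int_s^1\Upsilon>0$ for $0<s<1$. Then $\max F/\sqrt d\to\mathcal Q$ in probability. For fixed $k$ and $\delta>0$, with probability tending to one, $F\ge(\mathcal Q-\delta)\sqrt d$ at $k$ unit vectors whose pairwise inner products are at most $\delta$ in absolute value.*

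**Proof of Theorem 2.** Here $\|b\|_*=|b|/\sqrt\rho$ and $\|b\|_4\ge|b|$. Thus (C1) and (C2) hold, and by Theorem 1 it suffices to evaluate $\mathrm{df}_n(C)$.

*Step 1: reduction to $A=I$.* By balance and polarization, $E\{u^T(A-I)u'\}^2\to0$ uniformly over unit vectors. On bounded sets, $|\psi(x)-\psi(x')|\le K(|x|+|x'|)|x-x'|$. Hence

$$E\psi(b^TAb')=\psi(b^Tb')+o(1)|b|^2|b'|^2\quad\text{uniformly on }B .$$

Index the rays of $\mathcal K_C$ by $(w_c,b_c)_c$ with $\sum_cw_c|b_c|^2=1$. By (A.3), $\|s\|$ is bounded below on this index set. The fields $H(s)/\|s\|$ for the given design and for $A=I$ therefore have covariances that differ by $o(1)$ uniformly. Apply (A.2) on a $\delta$-net from Lemma 1, and (A.5) off the net. The expected suprema differ by $o(\sqrt d)$, so we may take $A=I$.

*Step 2: one sphere.* For $0<x\le\rho$, the field $u\mapsto H(v_{\sqrt xu})$ on unit vectors has $\xi(q)=\psi(xq)$. Here $\xi'(1)/\xi(1)=\nu(x)$. This is the mean of a Poisson$(x)$ variable conditioned to be at least $2$, so it exceeds $2$ and increases in $x$. Integration gives

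$$\mathcal Q=\frac12\Big[y\,\psi(x)\{\nu(x)+z\}+\frac{\log(1+z)}{yz}\Big],\qquad \min_y\mathcal Q^2=\psi(x)\Big(1+\frac{\nu(x)}z\Big)\log(1+z).$$

The last expression decreases near $z=0$, because $\nu(x)>2$, and it diverges as $z\to\infty$. So $\mathcal Q$ has a minimizer with $y,z>0$, and there $\mathcal Q^2=\psi(x)\kappa(x)$. Stationarity with respect to the affine function $L$ gives $\Upsilon(1)=0$ and $\int_0^1\Upsilon=0$.

We check the remaining condition by a sign argument in the spirit of Talagrand (2006). The derivative $\Upsilon'$ has the sign of

$$\log\xi''+2\log L=\text{constant}+xq+2\log\{1+z(1-q)\},$$

which is strictly concave and so has at most two zeros. Since $\Upsilon(0)=\Upsilon(1)=\int_0^1\Upsilon=0$, the function $\Upsilon$ has an interior zero. By Rolle's theorem, $\Upsilon'$ has exactly two zeros, with sign pattern $-,+,-$. Thus $\Upsilon$ is first negative and then positive, and $\int_s^1\Upsilon>0$ for $0<s<1$. Lemma 5 gives

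$$d^{-1/2}\max_{|b|^2=x}H(v_b)/\|v_b\|\to\sqrt{\kappa(x)} .$$

*Step 3: all radii and several classes.* The Hermite coefficients of $v_{\sqrt xu}/\|v_{\sqrt xu}\|$ are $\{x^k/(k!\,\psi(x))\}^{1/2}$, $k\ge2$. This vector is continuous in $\ell^2$ and extends continuously to $x=0$. A finite grid of radii, together with (A.5), therefore gives

$$\mathrm{df}_n(2)/d\to\sup_{0<x\le\rho}\kappa(x)=\kappa(\rho).$$

The upper bound for general $C$ follows from (2.3). For the lower bound, take $C-1$ points $b_c$ on the sphere $|b|^2=\rho$ from Lemma 5, and let $s=\sum_cv_{b_c}/\sqrt{\psi(\rho)}$. Then $\|s\|^2\le C-1+O(\delta)$ and $H(s)\ge(C-1)\{\sqrt{\kappa(\rho)}-O(\delta)\}\sqrt d$. Let $\delta\to0$.

*Step 4: properties of $\kappa$.* Monotonicity follows from that of $\nu$. The inequality $\log(1+z)\ge2z/(2+z)$ and the limit $z\to0$ give $2<\kappa\le\nu$, and $\nu(0+)=2$. Treating $z\le\nu$ and $z\ge\nu$ separately gives $\kappa\ge\log(1+\nu)$. The choice $z=\nu\log\nu$ gives $\kappa\le\{1+o(1)\}\log\nu$. Finally, $\nu(\rho)\sim\rho$ as $\rho\to\infty$. ∎

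**Proof of Theorem 3.** Write $b=(b^1,\dots,b^J)$, with $b^j\in\mathbb R^p$ and $|b^j|\le a$. Condition (C1) holds, and

$$J^{-1}\sum_j|b^j|^4\le\|b\|_4^4\le K_NJ^{-1}\sum_j|b^j|^4 .$$

Hence $\lambda^4\le J/a^4$, and Theorem 1 applies. Define

$$Q(b,b')=\frac1J\sum_jE\exp\{(\mathbf X^Tb^j)(\mathbf X^Tb'^j)\},\qquad (b,b')_J=\frac1J\sum_j(b^j)^Tb'^j,\qquad |b|_J^2=(b,b)_J .$$

Since the visits are independent,

$$\langle v_b,v_{b'}\rangle=Q(b,b')^N-1-N(b,b')_J. \tag{A.12}$$

The expected supremum in Definition 1 depends on $n$ only through $J$. Call it $e_J$.

(a) We adapt the convexity argument of Guerra and Toninelli (2002). Let $e^*=\limsup e_J/\sqrt J$, which is finite by (A.5). Permutations of the bins act on $\mathcal K_C$. We first show that, for fixed $\delta$, the unit sphere of $\mathcal K_C$ has a $K\delta$-net made of $e^{o(J)}$ orbits. Here $K$ may depend on $N$, $p$, $a$ and the covariate law.

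Write a unit element as $\sum_cw_cV(b_c)$, with $w_c\le\sqrt2$. As in Lemma 1, we may assume $\|b_c\|_*\ge\delta$. Round $w_c$ to a multiple of $\delta$. Round the coordinates of $b_c$ toward zero to multiples of a power of two $h_c\in(\delta\|b_c\|_4/2,\ \delta\|b_c\|_4]$, and then renormalize. By (A.4), the element moves by at most $K\delta$.

Each $h_c$ has $O(\log J)$ possible values. Given the $h_c$ and the weights, an orbit is determined by a multiset of $J$ points $x\in\mathbb Z^{p(C-1)}$ with $\sum|x|^4\le K_\delta J$. For every $\gamma>0$, the number of such multisets is at most

$$e^{\gamma K_\delta J}\prod_{x\ne0}\big(1-e^{-\gamma|x|^4}\big)^{-1}.$$

The product is finite, so the number of orbits is $e^{o(J)}$.

By Gaussian concentration, the expected maximum over the net exceeds the largest expected maximum over a single orbit by $o(\sqrt J)$. Combine this with (A.5). For any $\delta'>0$, we obtain $J_0$ and a unit element $s=\sum_cw_cv_{b_c}$ on $J_0$ bins such that

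$$e':=J_0^{-1/2}E\max_\varpi H(\varpi s)\ge e^*-\delta',$$

where $\varpi$ runs over the permutations of the bins.

For $J=kJ_0$, concatenate $k$ separately permuted copies of $(b_c)_c$, keeping the weights $w_c$. Call the result $s_{\boldsymbol\varpi}$. It has norm one by (A.12). Since $Q>0$, the weights are nonnegative, and $x^N$ is convex on $(0,\infty)$,

$$\langle s_{\boldsymbol\varpi},s_{\boldsymbol\varpi'}\rangle\le\frac1k\sum_{l=1}^k\langle\varpi_ls,\varpi_l's\rangle .$$

The right side is the covariance of $k^{-1/2}\sum_lH_l(\varpi_ls)$, for independent copies $H_l$ of $H$. Slepian's inequality gives $E\max H(s_{\boldsymbol\varpi})\ge e'\sqrt{kJ_0}$.

For $kJ_0<J<(k+1)J_0$, fill the remaining bins with zeros. All covariances change by $O(1/k)$, and there are $(J_0!)^k$ indices. By (A.2), the expected maximum changes by $O(1)$, while the norms are $1+O(1/k)$.

Thus $\liminf e_J/\sqrt J\ge e^*-\delta'$. The limit exists, and $\kappa_{N,C}=(e^*)^2/p$. The same comparison, with $J_0=2$ and one atom supported on one bin, shows that $e^*>0$.

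(b) In this part, constants depend on neither $N$ nor $J$. For a single visit with standard normal error $\varepsilon$, put

$$f_b=\exp\big[\mathbf X^Tb(t)\,\varepsilon-\tfrac12\{\mathbf X^Tb(t)\}^2\big]-1 .$$

Then $\langle f_b,f_{b'}\rangle=Q(b,b')-1$. Expanding the exponential in $Q$ gives

$$|b-b'|_J\le\|f_b-f_{b'}\|\le K|b-b'|_J\quad\text{on }B. \tag{A.13}$$

*Lower bound.* Put $h^2=(\log N)/N$. By comparing volumes, the set $\{b:a/2\le|b^j|\le a\text{ for all }j\}$ contains at least $(c/h)^d$ points that are $h$-separated in $|\cdot|_J$.

The $f_b$ have bounded norm and are orthogonal to constants. So $f_b$ is a Lipschitz function of the direction of $1+f_b$. By (A.13), two distinct points of the separated set satisfy

$$0<Q(b,b')\le(1-ch^2)\{Q(b,b)Q(b',b')\}^{1/2}.$$

Also $Q(b,b)\ge1+a^2/4$. By (A.12), the correlation of $v_b$ and $v_{b'}$ tends to zero as $N\to\infty$, uniformly in $J$.

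Split the separated set into $C-1$ nearly equal parts. By Slepian's inequality, the expected maximum of $H(v_b)/\|v_b\|$ on each part is at least $\{1-o(1)\}\sqrt{d\log N}$. The sum of the $C-1$ normalized maximizers has squared norm $C-1+o(1)$. Hence $\kappa_{N,C}\ge\{C-1-o(1)\}\log N$.

*Upper bound.* By (2.3) we may take $C=2$. Rewrite (A.12) as

$$\sum_{k=2}^N\binom Nk\langle f_b,f_{b'}\rangle^k+N\{Q(b,b')-1-(b,b')_J\}.$$

This represents $H(v_b)$ as a sum of two independent fields. The positive part of its standardized supremum is at most the sum of theirs. The second field is a multiple of the field for $N=1$, and contributes at most $K\sqrt d$ in expectation by (A.5).

After standardization, the first field is $\sum_k\gamma_kF_k(\hat f_b)$. Here $\hat f_b=f_b/\|f_b\|$, the vector $\gamma\in\mathbb R^{N-1}$ has unit length, and the $F_k$ are independent with covariances $\langle\hat f,\hat f'\rangle^k$. We let $\gamma$ range freely. Since $1-x^k\le k(1-x)$ on $[-1,1]$, the canonical distance is at most $|\gamma-\gamma'|+\sqrt N\|\hat f-\hat f'\|$.

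If $\|b\|_*\le\delta$, then $f_b$ is within $K\delta|b|_J$ of its linear part, so rescaling to $\|b\|_*=\delta$ moves $\hat f_b$ by at most $K\delta$. Using dyadic shells in $|b|_J$ and (A.13), the set $\{\hat f_b\}$ has a $\delta$-net of size at most $(K/\delta)^d\log(KJ/\delta)$.

Bound the field on a $\delta$-net by the Gaussian maximal inequality, and bound the remainder by Dudley's inequality. Letting $J\to\infty$ gives

$$\kappa_{N,2}^{1/2}\le\{2\log(K\sqrt N/\delta)\}^{1/2}+K\int_0^\delta\{\log(K\sqrt N/x)\}^{1/2}dx+K .$$

Divide by $\sqrt{\log N}$, and let $N\to\infty$ and then $\delta\to0$.

(c) Here $v_b^{(2)}=\frac12b(t)^2X^2(\varepsilon^2-1)$. The nonnegative multiples of these functions form the orthant generated by $J$ orthogonal vectors. For this orthant, the expectation in Definition 1 is $J/2$. The orthant lies in the closure of $\mathcal K_C$.

For $a\le1$, apply Lemma 1 with the ball of radius one. By (A.3) and (A.4), every unit element of $\mathcal K_C$ is within $Ka$ of the orthant. The claim follows from (A.5). ∎

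**Proof of Corollary 2.** Condition (C3) follows from (A.7) and the assumption on $\|g_0\|$. Since $\theta_0$ is the mean coefficient, $g_0$ is orthogonal to all $m^TS$. By Lemma 2(a), it is within $o(\epsilon)$ of an element of $\mathcal K_2$. Inserting this element, normalized, into Theorem 1 gives $T_n(2)\ge\mu d-o_P(d)$. Theorem 1 also gives $T_n(C)=O_P(d)=o_P(d\log n)$ for every fixed $C$. ∎

**Proof of Proposition 1.** Condition on the designs, with $\sum_iA_i$ invertible. Let $\hat e$ be the vector of one-class residuals, whitened by the $\Sigma_i$. The statistics with known and estimated scale are $F(\hat e/\varsigma)$ and $F(\hat e/\hat\varsigma)$, where

$$F(e)=2\max_{\pi,\ b_c\in B}\sum_i\log\sum_c\pi_c\exp\big(b_c^TD_i^T\Sigma_i^{-1/2}e_i-\tfrac12|b_c|^2_{A_i}\big).$$

The function $F$ is convex and nonnegative, and $F(0)=0$. It is therefore nondecreasing along rays.

The vector $\hat e/\hat\varsigma$ is independent of $\hat\varsigma$. Each of the events $\hat\varsigma\ge\varsigma$ and $\hat\varsigma\le\varsigma$ has probability at least $1/4$. Hence each tail probability of $F(\hat e/\hat\varsigma)$ is at most four times the corresponding tail probability of $F(\hat e/\varsigma)$. Theorem 1 applies to the latter. ∎
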